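# Termination of Iterative Refinement for Linear Programming with an Ideal Floating-Point Solver

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterative refinement for linear programs (LPs) when the floating-point solver is ideal: it solves each rounded LP exactly and rounds the answer to nearest. For well-conditioned linear systems such a solver guarantees fast convergence. For LPs we show that it is undecidable whether the algorithm of Gleixner, Steffy, and Wolter terminates. This holds in binary arithmetic with any precision $p\geqslant 6$ and unbounded exponents, with power-of-two scaling factors and termination tolerances below $2^{-p-4}$. Only the right-hand side varies. The constraint matrix is a fixed $\{0,\pm1\}$ matrix whose bases all have determinant $\pm1$ and condition number at most 1500. Within the exponent range of IEEE double precision, termination is PSPACE-hard for matrices of the same kind, even if all input data are doubles. We also give a modified algorithm that computes each corrector exactly from an optimal basis of a rounded LP. With unbounded exponents, it converges linearly with factor $2^{5-p}$ on every primal and dual feasible LP with a representable matrix, regardless of dimension and conditioning.

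## 1 Introduction

Iterative refinement computes highly accurate solutions to linear programs by calling a floating-point solver on a sequence of shifted and scaled problems. The method of Gleixner et al. (2015) is implemented in SoPlex and is one of the two main practical approaches to exact linear programming. Its convergence proof assumes that the solver always meets a fixed *absolute* tolerance. As its authors explain, floating-point accuracy is relative, so this assumption can fail. They attribute breakdown to ill-conditioning, by analogy with linear systems.

This suggests a basic question. *Suppose that every basis is well conditioned and that the solver is as accurate as its number format permits. Does iterative refinement then terminate?*

Our main contribution is a negative answer. For tolerances slightly below the working precision, the algorithm can cycle or take exponentially many rounds. If exponents are unbounded, no algorithm can decide whether it terminates. The cause is a feedback between primal and dual rounding errors that has no counterpart for linear systems. We also show that the feedback can be removed at the price of exact solves with one basis matrix per round. Convergence is then linear at a rate that involves no condition number.

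Section 2 fixes notation and reviews earlier work. Section 3 defines the model and states the negative results. Section 4 describes the construction behind them. Section 5 presents the modified algorithm, and Section 6 concludes. Proofs are collected in Appendix A.

## 2 Previous work

We consider primal and dual feasible LPs
$$\min\{c^{\mathsf T}x \mid Ax=b,\ x\geqslant \ell\} \tag{1}$$
with rational data and $A\in\mathbb Q^{m\times n}$ of full row rank. For background, including total unimodularity, see Schrijver (1986). A primal–dual pair $x,y$ has residuals
$$\hat b=b-Ax,\qquad \hat\ell=\ell-x,\qquad \hat c=c-A^{\mathsf T}y.$$
Its violations of primal feasibility, dual feasibility, and complementary slackness are
$$\delta_P=\max\{\|\hat b\|_\infty,\max_i\hat\ell_i\},\qquad \delta_D=\max\{0,\max_i(-\hat c_i)\},\qquad \delta_S=|\hat\ell^{\mathsf T}\hat c|.$$
We write $\operatorname{cond}(B)=\|B\|_\infty\|B^{-1}\|_\infty$.

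Fix a precision $p\geqslant6$ and let $\mathbb F_p=\{i2^e\mid i,e\in\mathbb Z,\ |i|<2^p\}$. Componentwise rounding to the nearest element, with ties to even, is denoted by $\operatorname{fl}$. It is monotone, commutes with multiplication by $\pm2^e$, and has relative error at most $2^{-p}$. Throughout, $\beta=2^{-p-4}$. The neighbors of a nonzero $a\in\mathbb F_p$ are at distance at least $2^{-p}|a|$, so
$$\operatorname{fl}(a+t)=a\qquad\text{if }a\in\mathbb F_p\text{ and }|t|\leqslant4\beta|a|. \tag{2}$$

### 2.1 Iterative refinement for linear systems

The classical analysis is due to Wilkinson (1963). For a representable matrix $B$ and an ideal solver, one round replaces the error $e$ by $e-\operatorname{fl}(B^{-1}\operatorname{fl}(Be))$. This vector has norm at most $3\cdot2^{-p}\operatorname{cond}(B)\|e\|_\infty$. In double precision with $\operatorname{cond}(B)\leqslant1500$, every round gains at least twelve decimal digits, whatever the right-hand side.

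### 2.2 Convergence guarantees for linear programs

Gleixner and Steffy (2020) show that refinement yields exact solutions in oracle-polynomial time, again given an oracle with absolute tolerances. Eifler et al. (2023) point out that the fixed-precision method lacks a self-contained guarantee, and combine it with precision boosting. Casablanca et al. (2026) prove that a floating-point simplex method is correct at a sufficiently high precision, which depends on $A$, $b$, and $c$.

The closest negative result is by Graven and Nannicini (2026). They give LPs on which the scaled correctors can grow exponentially with the number of rounds. Their solver still meets its absolute tolerance, so refinement converges. Gleixner et al. (2015, Section 5.3) observe temporary losses of accuracy after pivots on the instance `world`. Our construction makes such losses sustain one another.

Dadush et al. (2020) solve LPs exactly with an approximate solver, using proximity constraints and exact projections. The accuracy they need is inverse polynomial in $n$ and the circuit imbalance of $A$. The matrices in our two hardness theorems have circuit imbalance one, so these instances are easy for that framework.

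### 2.3 Computation by numerical algorithms

Predicting the path of the simplex method is PSPACE-complete for certain pivoting rules (Adler et al. 2014, Fearnley and Savani 2015). Lefaucheux et al. (2022) prove that reachability is undecidable for linear dynamical systems under floating-point rounding. Like them, we store counters in exponents and exploit the absorption of small summands. They can choose the iterated linear map, whereas our iteration is prescribed and is designed to remove its own errors. We also use the standard simulation of space-bounded machines by iterated monotone circuits, as in Goles et al. (2016).

## 3 Iterative refinement with an ideal solver

### 3.1 The model

Algorithm 1 is Algorithm 2 of Gleixner et al. (2015), with scaling factors rounded to powers of two as recommended in their Section 3.3. Round $k=0$ is the initial solve. Everything outside the solver is exact.

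> **Algorithm 1: Iterative refinement**
>
> **in:** LP (1), a power of two $\alpha\geqslant2$, tolerances $\epsilon_P,\epsilon_D,\epsilon_S>0$
>
> Set $x_0\leftarrow0$, $y_0\leftarrow0$, $\Delta_P\leftarrow1$, $\Delta_D\leftarrow1$. For $k=0,1,2,\dots$:
>
> 1. Compute the residuals and violations of $x_k,y_k$.
> 2. If $k\geqslant1$, $\delta_P\leqslant\epsilon_P$, $\delta_D\leqslant\epsilon_D$, and $\delta_S\leqslant\epsilon_S$, return $x_k,y_k$.
> 3. If $k\geqslant1$, set $\Delta_P$ to $\min\{1/\delta_P,\alpha\Delta_P\}$, rounded up or down to a power of two. Update $\Delta_D$ likewise.
> 4. Call the solver on $\min\{\operatorname{fl}(\Delta_D\hat c)^{\mathsf T}x\mid \operatorname{fl}(A)x=\operatorname{fl}(\Delta_P\hat b),\ x\geqslant\operatorname{fl}(\Delta_P\hat\ell)\}$ to get $\hat x,\hat y$.
> 5. Set $x_{k+1}\leftarrow x_k+\hat x/\Delta_P$ and $y_{k+1}\leftarrow y_k+\hat y/\Delta_D$.

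We call the solver *ideal* if it returns the correctly rounded entries of an exact optimal primal–dual solution of the LP it receives. In our runs this solution is always unique, so the solver makes no choices. Our matrices satisfy $\operatorname{fl}(A)=A$. The scaling factors then cancel, and a round reads
$$x_{k+1}=x_k+\operatorname{fl}(x^\circ),\qquad y_{k+1}=y_k+\operatorname{fl}(y^\circ), \tag{3}$$
where $x^\circ,y^\circ$ solve the *rounded LP*
$$\min\{\bar c^{\mathsf T}x\mid Ax=\bar b,\ x\geqslant\bar\ell\},\qquad(\bar b,\bar\ell,\bar c)=\operatorname{fl}(\hat b,\hat\ell,\hat c). \tag{4}$$

### 3.2 Termination

Call a matrix *benign* if its entries are in $\{0,\pm1\}$ and every basis matrix $B$ satisfies $\det B=\pm1$ and $\operatorname{cond}(B)\leqslant1500$.

**Theorem 3.1.** *There is a benign matrix $A$ such that for every $p\geqslant6$ there are $c,\ell\in\mathbb F_p^n$ and a computable sequence of rational right-hand sides $b_0,b_1,\dots$ with the following properties. Run Algorithm 1 on $(A,b_N,c,\ell)$ with the ideal solver for $\mathbb F_p$, any $\alpha$, and any positive tolerances below $2^{-p-4}$.*

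1. *The input LP and every LP passed to the solver have a unique optimal primal–dual solution.*
2. *The set of $N$ for which the algorithm terminates is undecidable.*
3. *In a run that does not terminate, the solver never returns the optimal basis of the input LP.*

*Proof.* See Appendix A.3. □

It follows that no computable function of the input bounds the number of rounds in terminating runs. Likewise, no computable stalling test can abort exactly the runs that would fail. By point 3, verifying each returned basis in rational arithmetic does not rescue these runs.

Theorem 3.1 uses arbitrarily small exponents. The next result stays within a standard number format.

**Theorem 3.2.** *Run Algorithm 1 with the ideal solver for IEEE double precision, $\alpha\leqslant2^{100}$, and fixed positive tolerances below $2^{-57}$. Consider LPs with a benign matrix, $b=0$, a unique optimal primal–dual solution, and vectors $c,\ell$ of doubles of absolute value at most 6.*

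1. *Deciding whether the algorithm terminates on such an LP is PSPACE-hard.*
2. *There is a family of such LPs on which it terminates only after $2^{\Omega(\sqrt n)}$ rounds.*

*On the instances used, every LP passed to the solver has a unique optimal primal–dual solution, and no overflow or underflow occurs.*

*Proof.* See Appendix A.4. □

Here the input is not rounded at all, so the initial solve returns the correctly rounded optimum. The algorithm leaves the optimal basis while trying to improve that answer.

Neither theorem contradicts the convergence result of Gleixner et al. (2015). The scaled correctors are so large that even their correctly rounded values violate its absolute accuracy assumption.

### 3.3 Solvers with tolerances

A simplex solver with tolerances may ignore the tiny perturbations that drive these runs. For LPs with inequality rows, tolerances give no such protection.

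We treat inequality rows as in Gleixner et al. (2015, Appendix B.2). A row of type $\geqslant$ contributes to $\delta_P$ only if it is violated, and to $\delta_D$ only if its multiplier is negative. The product of its slack and multiplier enters $\delta_S$. The solver receives a slack column whose cost is the scaled and rounded multiplier, and the returned slack value is discarded. For a free variable, the absolute reduced cost enters $\delta_D$.

Call a solver *tolerant* if it returns the correctly rounded basic solution of some basis with the following properties. The basis contains the free variables, and its exact basic solution violates primal and dual feasibility of the LP received by at most $1/8$. The solver may find this basis by any method, including hot starts.

**Proposition 3.3.** *Allow inequality rows and free variables. Let $\alpha\leqslant2^{100}$ and fix positive termination tolerances below $1/2$. For every tolerant double-precision solver, deciding termination of iterative refinement is PSPACE-hard, even if all input data are doubles. On the hard instances, all tolerant solvers produce the same iterates.*

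*Proof.* See Appendix A.5. □

These instances have bounds and costs of order $2^{114}$. The proposition concerns the algorithm as specified above. The SoPlex implementation measures $\delta_D$ differently, using basis information, and we make no claim about its behavior.

## 4 Computing with rounding errors

The construction rests on one effect: a large step in one part of an LP can cause a wrong pivot in an independent part one round later.

**Example 4.1 (A spurious right-hand side).** Suppose that $\xi_0,\xi_1,\xi_2$ move by $-1,-\beta,-\beta^2$, and that two rows read $J_j:=w_j-\xi_0-\xi_j=0$ for $j=1,2$. The steps of both $w_j$ are rounded to $-1$, leaving $J_1=\beta$ and $J_2=\beta^2$.

Let a third row read $t+J_1-J_2=0$, with $t=0$. By (2), its residual $-\beta+\beta^2$ is rounded to $-\beta$, while the residuals of the first two rows are exact. The rounded LP therefore demands a step $-\beta^2$ in $t$.

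If the bound on $t$ forbids this step, the basis changes and the dual solution can move by a large amount. The dual version of the same effect then causes another large primal step.

### 4.1 Networks

A *network* is a bipartite digraph without parallel arcs on a set of gates $\mathcal P\cup\mathcal D$. All in- and out-degrees are at most two, and each arc $uv$ has a sign $\sigma_{uv}\in\{\pm1\}$. For a set $S$ of *active* gates, let $a_v(S)$ be the sum of $\sigma_{uv}$ over the arcs $uv$ with $u\in S$.

An *ordinary* gate has a threshold $\tau_v\in\{\frac12,\frac32\}$ and is active in the next step if and only if $a_v(S)>\tau_v$. This gives relays and the gates OR, AND, and AND-NOT.

A gate $v\in\mathcal D$ may instead be a *comparator*. It has $\tau_v=1$, a single incoming arc, which is positive, and two distinct *control gates* $v^+,v^-\in\mathcal P$ not adjacent to $v$. Its behavior is given by Lemma 4.4. A network is *monotone* if it has no comparators and no negative arcs.

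### 4.2 The LP of a network

Each gate $v$ has three *switches* $vi$, $i\in\{0,1,2\}$. A switch has variables $\xi_{vi},\xi'_{vi}$ if $v\in\mathcal P$, and $t_{vi},t'_{vi}$ if $v\in\mathcal D$.

Switches are coupled by *junctions*. A junction $g$ has a variable $w_g$, a row $P_g$ of a matrix $P$, and a column $Q_g$ of a matrix $Q$. They are listed below, where $e_{vi}$ is a unit vector, $i\in\{0,1,2\}$, and $j\in\{1,2\}$.

| Junction | One for each | $P_g$ | $Q_g$ |
|---|---|---|---|
| primal link of level $j$ | arc $uv$ with $u\in\mathcal P$, and $i,j$ | $e_{u0}+e_{uj}$ | $(-1)^{j+1}\sigma_{uv}e_{vi}$ |
| dual link of level $j$ | arc $uv$ with $u\in\mathcal D$, and $i,j$ | $(-1)^{j}\sigma_{uv}e_{vi}$ | $e_{u0}+e_{uj}$ |
| cell of sign $\pm$ | comparator $v$, sign $\pm$, and $i$ | $e_{v^\pm0}$ | $\pm e_{vi}$ |

The LP is as follows, with the dual multipliers named on the right:
$$
\begin{aligned}
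\min\quad&\sum_{v\in\mathcal P,\,i}\tau_v\beta^2\xi'_{vi}+\sum_{v\in\mathcal D,\,i}\beta^it'_{vi}\\
\text{s.t.}\quad&\xi+\xi'=0&&(z)\\
&w-P\xi=0&&(\lambda)\\
&t-t'+Q(w-P\xi)=0&&(\eta)\\
&\xi_{vi}\geqslant-\beta^i,\quad t_{vi}\geqslant-\tau_v\beta^2,\quad\xi',t'\geqslant0,\quad w\geqslant\ell_w.
\end{aligned} \tag{5}
$$
Here $\ell_w$ is any vector with entries at most $-4$.

**Lemma 4.2.** *The unique optimal primal–dual solution of (5) is $x=0$, $y=0$. Every basis matrix has determinant $\pm1$. If the network has no directed cycle of length two, the constraint matrix is benign.*

*Proof.* See Appendix A.1. □

We may start iteration (3) on (5) from any point $(x^{\rm in},0)$. Up to translation, this is the run of Algorithm 1 on the LP with right-hand side $-Ax^{\rm in}$ and bounds $\ell-x^{\rm in}$. We always take $\ell_w=w^{\rm in}-6\cdot\mathbb 1$, so that the translated bounds on $w$ equal $-6$.

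### 4.3 One round simulates one step

Put $J=w-P\xi$ and $K=\lambda+Q^{\mathsf T}\eta$. Let $\gamma=(-\frac12)^{p+1}$, and let $[\cdot]$ be the indicator of a condition.

**Definition 4.3.** A pair $x,y$ is an *even state* with active set $S\subseteq\mathcal P$, or an *odd state* with active set $S\subseteq\mathcal D$, if the following hold.

1. For $v\in\mathcal P$ we have $\xi_{vi}=-\xi'_{vi}=-\beta^i[v\in S]$. For $v\in\mathcal D$ we have $\eta_{vi}=-\beta^i[v\in S]$.
2. For a link $g$ of level $j$ on an arc $uv$, the pair $(J_g,K_g)$ is $(\beta^j[u\in S],0)$ if $g$ is primal, and $(0,-\beta^j[u\in S])$ if $g$ is dual.
3. The cells of sign $\pm$ of a comparator $v$ have $(J_g,K_g)=(\rho_v^\pm,0)$, where $\rho_v^+=\frac13\beta^3\gamma^r$ and $\rho_v^-=\frac23\beta^3\gamma^{r'}$ for integers $r,r'\geqslant0$.
4. In an even state, $t=t'=0$ and $z_{vi}=\min\{a_v,\tau_v\}\beta^2$ for some $a_v\in\{-2,\dots,2\}$.
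5. In an odd state, $z=0$. An ordinary gate $v\in\mathcal D$ has $t_{vi}=-\min\{a_v,\tau_v\}\beta^2$ and $t'_{vi}=\max\{a_v-\tau_v,0\}\beta^2$ for some $a_v\in\{-2,\dots,2\}$. A comparator has $t_{vi}=-\beta^2$ and $t'_{vi}\in\mathbb F_p\cap[0,2\beta^3]$.

**Lemma 4.4.** *Let $x,y$ be a state with active set $S$. If it is even, suppose that the predecessor of every comparator is in $S$. Then (4) has a unique optimal primal–dual solution, and (3) produces a state of the opposite parity with $a_v=a_v(S)$. Let $S'$ be its active set.*

1. *An ordinary gate $v$ is in $S'$ if and only if $a_v(S)>\tau_v$.*
2. *A comparator $v$ is in $S'$ if and only if $x,y$ is even and $\rho_v^+<\rho_v^-$.*
3. *The round leaves $\rho_v^\pm$ unchanged if $v^\pm\in S\cup S'$, and multiplies it by $\gamma$ otherwise.*
4. *The optimal basis of (4) is that of (5) if and only if $S'=\emptyset$.*
5. *If some gate in $S$ has an outgoing arc, then $\max\{\delta_P,\delta_S\}\geqslant\beta$ at $x,y$.*

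*Proof.* See Appendix A.2. □

Point 3 supplies unbounded memory. Ordinarily each round removes another block of binary digits from the residual of a cell. A large step of the control gate absorbs this correction and delays the cell. The relative delay of two cells is a counter, and point 2 tests it.

**Example 4.5 (Cycling).** Take two relays joined by arcs in both directions, with one of them active. Then (5) has 18 rows, 24 columns, and entries in $\{0,\pm1,\pm2\}$. By Lemma 4.4, refinement alternates forever between two nonoptimal bases, with a violation of at least $2^{-p-4}$ in every round. The same matrix works for every $p\geqslant6$.

## 5 Restoring convergence

The feedback above begins when the corrector is rounded. We now compute the corrector exactly from the returned basis, as is done for basis verification by Applegate et al. (2007). We also relax the bounds and costs slightly, which keeps the rounded LP solvable, and damp the step. The solver still receives only $p$-bit data and the original matrix.

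> **Algorithm 2: Relaxed refinement with exact correctors**
>
> **in:** LP (1) with $A\in\mathbb F_p^{m\times n}$, any $x_0$ with $Ax_0=b$, any $y_0$
>
> Set $\theta\leftarrow2^{3-p}$. For $k=0,1,2,\dots$:
>
> 1. Compute $\hat\ell,\hat c$ for $x_k,y_k$, and stop if the violations are small enough.
> 2. Set $\bar\ell\leftarrow\operatorname{fl}(\hat\ell-\frac34\theta|\hat\ell|)$ and $\bar c\leftarrow\operatorname{fl}(\hat c+\frac34\theta|\hat c|)$.
> 3. Obtain an exactly optimal basis of $\min\{\bar c^{\mathsf T}x\mid Ax=0,\ x\geqslant\bar\ell\}$.
> 4. Compute its basic solution $x^\circ,y^\circ$ in rational arithmetic.
> 5. Set $x_{k+1}\leftarrow x_k+(1-\theta)x^\circ$ and $y_{k+1}\leftarrow y_k+(1-\theta)y^\circ$.

Absolute values are taken componentwise. Any basic solution, feasible or not, can serve as the starting point.

**Theorem 5.1.** *Let $p\geqslant6$ and $A\in\mathbb F_p^{m\times n}$, and let $x^*,y^*$ be optimal for (1). Every LP in step 3 of Algorithm 2 is primal and dual feasible. For any choice of optimal bases, the violations of $x_k,y_k$ satisfy*
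$$\delta_{P,k}\leqslant2^{(5-p)k}\delta_{P,0},\qquad\delta_{D,k}\leqslant2^{(5-p)k}\delta_{D,0},\qquad\delta_{S,k}\leqslant16\,\Gamma\,2^{(5-p)(k-1)},$$
*where $\Gamma=(|x_0-\ell|+x^*-\ell)^{\mathsf T}(|c-A^{\mathsf T}y_0|+c-A^{\mathsf T}y^*)$.*

*Proof.* See Appendix A.6. □

The rate does not depend on $m$, $n$, or the conditioning of $A$. Neither nondegeneracy nor strict feasibility is needed.

## 6 Conclusion

Good conditioning and a correctly rounded solver suffice for iterative refinement of linear systems. They do not suffice for linear programs, where the rounding errors of large primal and dual steps can trigger one another and carry out arbitrary computations. Algorithm 2 shows that rounded bounds and costs are compatible with fast convergence if the matrix is representable and the bases and correctors are exact.

Our instances are constructed for the worst case, and we have not studied how often the mechanism occurs in practice. We also leave open whether a hot-started simplex solver with tolerances can fail in this way on benign LPs in equality form.

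# Appendix

## A Proofs

### A.1 Lemma 4.2

The variables $\xi,w,t$ form a basis with solution $x=0$, $y=0$. The basic variables are strictly above their bounds and the nonbasic reduced costs are positive. Hence this solution is the unique optimum.

**Determinants.** Write $A=RA_0$, where $A_0$ has the rows $\xi+\xi'$, $w-P\xi$, and $t-t'$, and $R$ adds $Q$ times the second group of rows to the third. Then $\det R=1$.

Each row of $P$ involves only one gate, so $A_0$ is block diagonal. It has a block $(1,-1)$ for each switch of a gate in $\mathcal D$, and a block $(M\mid I)$ for each gate in $\mathcal P$. The matrix $M$ has three columns. Up to sign, its rows are among $e_0,e_1,e_2,e_0+e_1,e_0+e_2$. In the column order $1,0,2$ these rows have consecutive ones, so $A_0$ is totally unimodular. Every basis matrix $B=RB_0$ thus has determinant $\pm1$.

**Entries.** In the product $QP$, the contributions of the two link levels cancel on the switch $u0$ at the tail of each arc $uv$. What remains are entries $\pm1$ between $u1,u2$ and each $vi$. The cells contribute $\pm1$ between $v^\pm0$ and each $vi$. Without cycles of length two these positions are all distinct, so $A$ has entries in $\{0,\pm1\}$.

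**Norms.** Row $v0$ of $Q$ has at most $4+12$ nonzeros, and rows $v1,v2$ have at most $4+6$. The corresponding counts for $QP$ are $4$ and $4+6$. Therefore $\|A\|_\infty\leqslant22$ and $\|R^{-1}\|_\infty\leqslant17$.

A basis of $(M\mid I)$ omits at most three columns of $I$. Hence all but at most three columns of its inverse are distinct unit vectors. All entries of the inverse are in $\{0,\pm1\}$, so $\|B_0^{-1}\|_\infty\leqslant4$. Altogether, $\operatorname{cond}(B)\leqslant22\cdot4\cdot17=1496$. □

### A.2 Lemma 4.4

We omit the switch index $vi$ where it is clear, and write $a=a_v(S)$ and $\tau=\tau_v$. Rows are named after their multipliers. In a state,
$$\hat b_z=0,\qquad\hat b_\lambda=-J,\qquad\hat b_\eta=-t+t'-QJ,$$
$$\hat c_\xi=-z+P^{\mathsf T}K,\quad\hat c_{\xi'}=\tau\beta^2-z,\quad\hat c_w=-K,\quad\hat c_t=-\eta,\quad\hat c_{t'}=\beta^i+\eta.$$
Multiples of $\beta^2/2$ of absolute value at most $4\beta^2$ are representable. It follows that all residual bounds except those of $w$ are representable, as are all reduced costs except those of $\xi$.

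The integer nearest to $2^{p+1}/3$ is $(2^{p+1}-(-1)^{p+1})/3$. Thus $\operatorname{fl}(\frac13)=\frac13(1-\gamma)$, and $\operatorname{fl}(\rho)=(1-\gamma)\rho$ for each cell value $\rho$. For a comparator put
$$\mu=\operatorname{fl}(\rho_v^+)-\operatorname{fl}(\rho_v^-).$$
Then $|\mu|\leqslant2\beta^3$, and $\mu$ has the sign of $\rho_v^+-\rho_v^-$. It is nonzero, because $\rho_v^-/\rho_v^+$ is twice an integer power of $\gamma$. For an ordinary gate put $\mu=0$.

**Step 1: the rounded LP decomposes.** Every feasible solution of (4) has $|\xi^\circ_{vi}|\leqslant\beta^i$, and hence $|w_g^\circ|\leqslant1+2\beta$. Since also $|w_g|\leqslant1+2\beta$, we have $\bar\ell_w\leqslant-2$. The bounds on $w^\circ$ are therefore never tight, and every optimum satisfies
$$w^\circ=P\xi^\circ-\operatorname{fl}(J),\qquad\lambda^\circ=-K-Q^{\mathsf T}\eta^\circ. \tag{6}$$
Eliminating $w^\circ$ and $\lambda^\circ$ leaves one two-variable LP per switch. Define
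$$\tilde c=\operatorname{fl}(-z+P^{\mathsf T}K)-P^{\mathsf T}K,\qquad\tilde b=\operatorname{fl}(-t+t'-QJ)+Q\operatorname{fl}(J).$$

For a gate in $\mathcal P$, each switch minimizes $\tilde c\,\xi^\circ+(\tau\beta^2-z)\xi'^\circ$ subject to $\xi^\circ+\xi'^\circ=0$ and its bounds. The feasible set is a segment of positive length.

- If $\tilde c<\tau\beta^2-z$, the switch *rests*: $\xi^\circ=-\xi$ and $z^\circ=\tilde c$.
- If $\tilde c>\tau\beta^2-z$, it *fires*: $\xi^\circ=-\beta^i-\xi$ and $z^\circ=\tau\beta^2-z$.

For a gate in $\mathcal D$, each switch minimizes $-\eta t^\circ+(\beta^i+\eta)t'^\circ$ subject to $t^\circ-t'^\circ=\tilde b$ and its bounds. The two costs have a positive sum.

- If $\tilde b>-\tau\beta^2-t+t'$, the switch *rests*: $t'^\circ=-t'$ and $\eta^\circ=-\eta$.
- If $\tilde b<-\tau\beta^2-t+t'$, it *fires*: $t^\circ=-\tau\beta^2-t$ and $\eta^\circ=-\beta^i-\eta$.

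In each case the solution is primal and dual nondegenerate, and hence unique. The basis is $\xi,w,t$ exactly if all switches rest. The next two steps show that equality never occurs and that the three switches of a gate agree. We let $S'$ be the set of gates whose switches fire, which gives point 4.

**Step 2: switches in an even state.** Here $K=0$, so $\tilde c=-z$. All switches in $\mathcal P$ rest, and $\xi,\xi',z$ become zero without rounding error.

For a switch in $\mathcal D$, the entry of $QJ$ is $a(\beta-\beta^2)$. For a comparator, which has $a=1$, the term $\rho_v^+-\rho_v^-$ is added. By (2) the entry rounds to $a\beta$ in both cases, so
$$\tilde b=-a\beta^2+\mu.$$
The switch fires if $(a-\tau)\beta^2>\mu$ and rests if $(a-\tau)\beta^2<\mu$. Equality is impossible. This gives points 1 and 2.

The step $(t^\circ,t'^\circ)$ is $(-a\beta^2+\mu,\,0)$ on resting and $(-\tau\beta^2,\,(a-\tau)\beta^2-\mu)$ on firing. For an ordinary gate it is representable. For a comparator, $\operatorname{fl}(t^\circ)=-\beta^2$ and $0\leqslant\operatorname{fl}(t'^\circ)\leqslant2\beta^3$. Thus condition 5 of Definition 4.3 holds after the round.

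**Step 3: switches in an odd state.** For an ordinary gate in $\mathcal D$, the entry of $QJ$ is zero and $\tilde b=-t+t'$. Its switches rest and return exactly to $t=t'=\eta=0$.

For a comparator, $\hat b_\eta$ differs from $\beta^2$ by at most $4\beta^3$. By (2),
$$\tilde b=\beta^2+\mu>t'=-\tau\beta^2-t+t'.$$
Its switches rest too. The step $t^\circ=\beta^2+\mu-t'$ rounds to $\beta^2$, so again $t=t'=\eta=0$ after the round.

For a switch in $\mathcal P$ we have $z=0$, and the entry of $P^{\mathsf T}K$ is $a(\beta-\beta^2)$. Thus $\tilde c=a\beta^2$. The switch fires if $a>\tau$ and rests if $a<\tau$, and $z^\circ=\min\{a,\tau\}\beta^2$ is representable. This gives points 1 and 2, and condition 4.

In both parities $\xi^\circ$ and $\eta^\circ$ are representable, so condition 1 holds for $S'$.

**Step 4: junctions.** On a link, $J_g$ is representable. By (6), the new values of $J_g$ and $K_g$ are therefore the rounding errors $\operatorname{fl}(w_g^\circ)-w_g^\circ$ and $\operatorname{fl}(\lambda_g^\circ)-\lambda_g^\circ$.

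Consider a primal link of level $j$ leaving $u$. Its dual step $\lambda_g^\circ$ is $0$ or $\pm\beta^i$, so $K_g$ stays zero. There are three cases for its primal step.

- If $u\in S'$, then $w_g^\circ=-1-\beta^j$. This rounds to $-1$ and leaves $J_g=\beta^j$.
- If $u\in S$, then $w_g^\circ=(1+\beta^j)-\beta^j=1$, which leaves $J_g=0$.
- Otherwise $w_g^\circ=0$ and $J_g$ stays zero.

On a dual link, $w_g^\circ$ is $0$ or $\pm\beta^i$, so $J_g$ stays zero. In the same three cases, $\lambda_g^\circ$ equals $1+\beta^j$, $-1$, and $0$. The new $K_g$ is $-\beta^j[u\in S']$. Condition 2 follows.

On a cell, $\lambda_g^\circ$ is representable and $w_g^\circ=\xi^\circ_{v^\pm0}-\operatorname{fl}(\rho_v^\pm)$. If $v^\pm\in S\cup S'$, the first term has absolute value one and absorbs the second by (2), so $J_g$ is unchanged. Otherwise the first term vanishes, and $J_g$ becomes $\rho_v^\pm-\operatorname{fl}(\rho_v^\pm)=\gamma\rho_v^\pm$. This proves point 3 and condition 3.

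**Step 5: violations.** In an even state, a link of level one leaving $S$ has $J_g=\beta$, so $\delta_P\geqslant\beta$.

In an odd state, expand $(x-\ell)^{\mathsf T}\hat c$. The terms of $\xi',t,t'$ are nonnegative. The terms of $\xi$ and $w$ can be grouped by the dual links leaving $S$. Such a link has $w_g=0$ and contributes at least $\beta^j(4-\beta^i)\geqslant3\beta^j$. Hence $\delta_S\geqslant\beta$, which proves point 5. □

### A.3 Theorem 3.1

We use the following result of Minsky (1967, Chapter 14). There is a fixed program for two nonnegative counters, with increments, decrements, and branches on zero, for which halting from the initial values $(N,0)$ is undecidable. We may assume that it has one halt instruction and increments both counters just before reaching it.

**Counters.** Represent each counter by a comparator $v$. For an initial value $C$, start in an even state with no active control gate and with
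$$\rho_v^+=\tfrac13\beta^3,\qquad\rho_v^-=\tfrac23\beta^3\gamma^{2C}.$$
Consider a later even state in which neither control gate of $v$ is active. Let $h^\pm$ be the number of earlier states in which $v^\pm$ was active. By point 3 of Lemma 4.4, each activation suppresses exactly two multiplications by $\gamma$. Both cell values are therefore positive, and
$$\rho_v^-/\rho_v^+=2\gamma^{2(C+h^+-h^-)}.$$
So $v$ becomes active if and only if $C+h^+-h^-\leqslant0$. Thus $v^+$ increments the counter, $v^-$ decrements it, and $v$ signals zero whenever its control gates are idle.

**Clock.** Take a directed cycle of four gates with threshold $\frac12$ and positive arcs. Both of its gates in $\mathcal P$ are initially active, and each is the predecessor of one comparator. While the clock runs, the hypothesis of Lemma 4.4 holds.

**Program.** We connect gates by paths of relays, split signals by binary trees of relays, and merge them by binary trees of OR gates. Extra relays make the graph bipartite and exclude cycles of length two. Each instruction has an entry gate in $\mathcal P$.

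- The entry gate of an increment or decrement sends its signal to the appropriate control gate. It also sends it along a *delay path* to the next instruction.
- The entry gate of a branch feeds an AND gate and an AND-NOT gate. Both receive their second input from the comparator, negated in the latter. Their outputs lead along delay paths to the two successor instructions.
- The entry gate of the halt instruction has negative arcs to the two clock gates in $\mathcal D$.

A start gate in $\mathcal P$ has no inputs, is initially active, and leads along a delay path to the first instruction.

Let $L$ bound the lengths of the connections from entry gates to control gates and from comparators to branch gates. Make all delay paths longer than $2L+4$. When an entry gate becomes active, all earlier counter changes are then complete, and the correct zero signals have reached the branch gates. Comparator signals at other times have no effect, because a branch gate needs its entry signal to become active. By induction, the network executes the program one instruction at a time.

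**The instances.** Let $(x^{\rm in},0)$ be the even state with these three initially active gates, with $z=0$, and with counter values $(N,0)$. Translate (5) as in Section 4.2. The matrix is benign by Lemma 4.2 and depends on neither $N$ nor $p$. The costs and translated bounds are representable and independent of $N$. The vector $b_N=-Ax^{\rm in}$ is rational and computable.

If the program does not halt, a clock gate is active in every state. By points 4 and 5 of Lemma 4.4, the optimal basis is never returned and the algorithm never terminates.

Suppose that the program halts. Both counters are then positive, so when the halt gate is active, the only other active gates belong to the clock. The next two states have empty active sets. In the second, $y=0$, and $x$ vanishes except on the cells.

We claim that from then on $y=0$, and $x$ vanishes except on the cells and on the variables $t$ of the comparators. Assume this for the current iterate, and let $X=\|x\|_\infty\leqslant\beta^3$. The decomposition in Step 1 of Appendix A.2 still applies, except that a comparator now has the rounded bound $\bar\ell_t=\operatorname{fl}(-\beta^2-t)=-\beta^2$. All switches of ordinary gates rest with zero steps. For a comparator,
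$$\tilde b=\operatorname{fl}(-t-\rho_v^++\rho_v^-)+\operatorname{fl}(\rho_v^+)-\operatorname{fl}(\rho_v^-).$$
Hence $|\tilde b+t|\leqslant5\cdot2^{-p}X$ and $|\tilde b|\leqslant2X<\beta^2$. The unique optimum has $t^\circ=\tilde b$ and $t'^\circ=\eta^\circ=0$. The new value of $|t|$ is at most $7\cdot2^{-p}X$, and the cell values are multiplied by $\gamma$.

This proves the claim and shows that $X\to0$. Since $\delta_D=\delta_S=0$ and $\delta_P\leqslant3X$, the algorithm terminates. It therefore terminates if and only if the program halts, and all LPs encountered have unique solutions. □

### A.4 Theorem 3.2

**The network.** It is PSPACE-complete to decide whether a deterministic linear-space Turing machine accepts its input (Garey and Johnson 1979). Letting rejecting computations loop gives the same for halting. Encode configurations as bit strings. The successor function and the predicate "not halted" have circuits of polynomial size.

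Represent every bit by two wires, carrying the bit and its negation. This gives a circuit of AND and OR gates. Combine each output by AND with the signal "not halted". Insert relays so that out-degrees are at most two, all arcs join consecutive layers, and the depth is even and at least four. Finally, identify the output layer with the input layer, and put the even layers in $\mathcal P$.

The result is a monotone network of polynomial size without cycles of length two. Let $S_0$ encode the initial configuration on the input layer, and let $S_1,S_2,\dots$ be the subsequent active sets. Each passage through the layers performs one machine step, and $S_k$ eventually becomes empty if and only if the machine halts.

**The instance.** Define $x^{\rm in}$ by
$$\xi_{vi}=-\xi'_{vi}=\beta^i[v\in S_0],\qquad w=P\xi,\qquad t=t'=0.$$
Then $Ax^{\rm in}=0$. The translated LP has $b=0$, and its bounds and costs are doubles of absolute value at most 6. Its matrix is benign and its optimum is unique, by Lemma 4.2.

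The initial solve returns $\operatorname{fl}(-x^{\rm in})$ and $y=0$. In the coordinates of (5), the first iterate has $w_g=\beta^j$ on the links leaving $S_0$ and is zero elsewhere. It satisfies the conditions for an even state with active set $S_0$, except that $\xi=\xi'=0$. The proof of Lemma 4.4 applies with one change: on these links $P_g\xi^\circ=0$ and $w_g^\circ=-\beta^j$, which is again representable.

Hence iterate $k+1$ is a state with active set $S_k$ for every $k\geqslant1$. If $S_{k+1}\neq\emptyset$, some gate in $S_k$ has an outgoing arc, so the algorithm does not stop at iterate $k+1$. If $S_k=\emptyset$, iterate $k+2$ is the exact optimum. This proves point 1.

For point 2, apply the construction to an $N$-bit binary counter that halts on overflow. Its circuit has size and depth $O(N)$. The LP then has $n=O(N^2)$ variables, and the run takes at least $2^N$ rounds.

**Exponent range.** Here $\beta=2^{-57}$. Before scaling, all numbers exchanged with the solver are multiples of $\beta^2/2$ of absolute value at most 8. The violations $\delta_P,\delta_D$ at all iterates after the start are at most one, so $\Delta_P,\Delta_D\geqslant1$.

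For even $k\geqslant2$ with $S_{k+1}\neq\emptyset$, iterate $k+1$ has $\delta_P\geqslant\beta$. It also has $\delta_D\geqslant\beta^2/2$, since $\hat c_\xi=-\tau\beta^2$ at an active gate. Every solve occurs within four rounds after such an iterate or after the start. Thus $\Delta_P,\Delta_D\leqslant4\alpha^4\beta^{-2}$, and all nonzero scaled numbers have absolute value between $2^{-115}$ and $2^{519}$. □

### A.5 Proposition 3.3

Take an instance from Appendix A.4. Introduce free variables $q$, and replace the last two groups of rows in (5) by
$$w-P\xi\geqslant0,\qquad t-t'-q=0,\qquad q+Q(w-P\xi)\geqslant0. \tag{7}$$
Add four times the left-hand side of every inequality in (7) to the objective. This puts integer costs of absolute value less than $2^9$ on $\xi,w,q$, which had no cost before. Finally, multiply all bounds and costs by $\beta^{-2}$. All data are doubles. We calculate in the units before this last multiplication.

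We claim that the iterates are those of Appendix A.4, with $q=t-t'$ and with multipliers $4+\lambda$, $\eta$, and $4+\eta$ on the rows (7). At such an iterate, the new equations have zero residual and $q$ has zero reduced cost. All other residuals and reduced costs are as before. The slack columns have costs at least 3, because $|\lambda_g|,|\eta_{vi}|\leqslant1$. The initial LP has the same form after its inequality multipliers are shifted by 4. This shift involves no rounding, since its data and its optimal multipliers are representable.

The network is monotone, so $a_v(S)\geqslant0$. All row activities and reduced costs of order $\beta$ are therefore positive and do not count as violations. The formulas of Appendix A.2 give $\delta_P,\delta_D\leqslant2\beta^2$. After the multiplication by $\beta^{-2}$ these violations are at most 2, so by induction $\Delta_P,\Delta_D\geqslant\frac12$. In our units, the basis chosen by a tolerant solver thus has violations at most $\beta^2/4$. We show that it is optimal.

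Near primal feasibility gives $|\xi_{vi}+\xi_{vi}^\circ|\leqslant\beta^i+\beta^2$. The first group of rows in (7) then gives $w+w^\circ>-2$. The rounded bound on $w+w^\circ$ is below $-3$, so all of $w$ is basic.

Since $q$ is basic too, the last two groups of rows in (7) receive the same dual step $\eta^\circ$, and $\lambda^\circ$ is given by (6). Near dual feasibility for $t,t'$ gives $|\eta^\circ_{vi}|\leqslant\beta^i+\beta^2$. All entries of $\eta^\circ$ and $\lambda^\circ$ are thus less than 2 in absolute value. Every slack column has positive reduced cost and is nonbasic.

After eliminating $q$, we are left with a basis of the rounded LP (4) from Appendix A.4. Its determinant is $\pm1$, and all bounds, costs, and right-hand sides are multiples of $\beta^2/2$. Its violations are therefore multiples of $\beta^2/2$, and so they are zero. The basis is the unique optimal one. The steps $t^\circ$, $t'^\circ$, and $q^\circ=t^\circ-t'^\circ$ are representable, so the claim holds for the next iterate.

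It remains to check termination in the actual units. Suppose that $S_{k+1}\neq\emptyset$. Then iterate $k+1$ has $\delta_P\geqslant1$ if $k$ is odd, and $\delta_D\geqslant\frac12$ if $k\geqslant2$ is even. For $k=0$ it is primal and dual feasible, and a link of level one contributes $4\beta^{-3}$ to $\delta_S$. Once the active set is empty, the next round reaches the exact optimum. Hence the algorithm terminates if and only if the machine halts. As in Appendix A.4, these lower bounds give $\Delta_P,\Delta_D\leqslant4\alpha^4$, so all numbers remain within the range of doubles. □

### A.6 Theorem 5.1

Write
$$h=x_k-\ell,\qquad s=c-A^{\mathsf T}y_k,\qquad h^*=x^*-\ell,\qquad s^*=c-A^{\mathsf T}y^*.$$
Let $d=\hat\ell-\bar\ell$ and $f=\bar c-\hat c$ be the relaxations made in step 2. The rounding errors in that step are at most $\frac14\theta|h|$ and $\frac14\theta|s|$, so
$$\tfrac12\theta|h|\leqslant d\leqslant\theta|h|,\qquad\tfrac12\theta|s|\leqslant f\leqslant\theta|s|. \tag{8}$$
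Every iterate satisfies $Ax_k=b$. Since $d,f\geqslant0$, the pair $x^*-x_k$, $y^*-y_k$ is primal and dual feasible in step 3.

**Feasibility.** Let $\tilde h=x^\circ-\bar\ell$ and $\tilde s=\bar c-A^{\mathsf T}y^\circ$. These vectors are nonnegative, and $\tilde h^{\mathsf T}\tilde s=0$. With primes marking the next round,
$$h'=\theta h+(1-\theta)(\tilde h-d),\qquad s'=\theta s+(1-\theta)(\tilde s-f). \tag{9}$$
By (8), $h'\geqslant\theta(h-|h|)$ and $s'\geqslant\theta(s-|s|)$. Thus $\delta_P$ and $\delta_D$ are multiplied by at most $2\theta\leqslant2^{5-p}$ in each round.

**Complementary slackness.** Define
$$\Phi=(h^*+d)^{\mathsf T}(s^*+f)=d^{\mathsf T}s^*+f^{\mathsf T}h^*+d^{\mathsf T}f.$$
We use the orthogonality identity familiar from interior-point analysis (Wright 1997). The vector $\tilde h-h^*-d=x_k+x^\circ-x^*$ lies in the kernel of $A$. The vector $\tilde s-s^*-f=A^{\mathsf T}(y^*-y_k-y^\circ)$ is therefore orthogonal to it. Expanding their product gives
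$$\tilde h^{\mathsf T}(s^*+f)+\tilde s^{\mathsf T}(h^*+d)=\Phi. \tag{10}$$

From (8) and (9) we get $d'\leqslant\theta|h'|\leqslant\theta(\tilde h+3d)$, and likewise $f'\leqslant\theta(\tilde s+3f)$. Using $\tilde h^{\mathsf T}\tilde s=0$, $3\theta\leqslant1$, and (10),
$$
\begin{aligned}
\Phi'&\leqslant\theta(\tilde h^{\mathsf T}s^*+\tilde s^{\mathsf T}h^*)+3\theta^2(\tilde h^{\mathsf T}f+\tilde s^{\mathsf T}d)+3\theta(d^{\mathsf T}s^*+f^{\mathsf T}h^*)+9\theta^2d^{\mathsf T}f\\
&\leqslant\theta\Phi+3\theta\Phi=4\theta\Phi.
\end{aligned}
$$
By (8), the initial value of $\Phi$ is at most $\theta\Gamma$. Applying (8) once more,
$$\delta_{S,k}\leqslant|h|^{\mathsf T}|s|\leqslant4\theta^{-2}d^{\mathsf T}f\leqslant4\theta^{-2}(4\theta)^k\theta\Gamma=16\,\Gamma\,(4\theta)^{k-1}.$$
Since $4\theta=2^{5-p}$, the theorem follows. □
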